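\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Computing real CANDECOMP/PARAFAC decompositions of unbalanced Gaussian tensors at the critical rank in quasi-polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Real $I_1\times\cdots\times I_d\times K$ tensors with independent standard Gaussian entries are considered, where $d\geq2$ is fixed, $I_1,\ldots,I_d$ are comparable, and $K$ lies between the critical rank $R^*$ and $I_1\cdots I_d$. At $K=R^*$, the homotopy method of Kuo and Lee follows a number of paths exponential in $n=\sum_k(I_k-1)$. We give a randomized algorithm in the real number model which, with probability tending to one, computes a real CP decomposition of length $K$ in time $\exp(O(\log^{76}n))$. The time is polynomial when $K\geq R^*+\log^{75}n$. The algorithm also finds real zeros of Gaussian polynomial systems of any fixed degree. It takes quasi-polynomial time for square systems, and polynomial time when there are $\log^{75}n$ fewer equations than unknowns.
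\end{abstract}

\section{Introduction}

Many models in data analysis and signal processing require writing a real tensor as a short sum of real rank-1 tensors \cite{KB}. For $\mathcal{A}\in\R^{I_1\times\cdots\times I_d\times K}$, an expression
\begin{equation}\label{cp}
\mathcal{A}=\sum_{j=1}^R \mathbf{x}_j^{1}\circ\cdots\circ\mathbf{x}_j^{d}\circ\mathbf{z}_j
\end{equation}
of minimal length $R$ is a CANDECOMP/PARAFAC (CP) decomposition. The case $R\leq K$ is called unbalanced. Put
\begin{equation*}
n=\sum_{k=1}^d(I_k-1),\qquad R^*=\prod_{k=1}^dI_k-n,\qquad M=\frac{n!}{(I_1-1)!\cdots(I_d-1)!}.
\end{equation*}
For $K\geq R^*$, a general complex tensor of rank $R$ has one decomposition if $R<R^*$, exactly $\binom{M}{R}$ if $R=R^*$, and infinitely many if $R>R^*$; see \cite{BCO} and \cite[Theorem 2.1]{HOOS}.

Kuo and Lee \cite{KL} reduced the computation of \eqref{cp}, for $R\leq\min\{K,R^*\}$, to finding $R$ real solutions of a multilinear system. They follow $M$ complex homotopy paths and keep the real endpoints. For $d=2$ and $I_1=I_2=I$, this means $\binom{2I-2}{I-1}$ paths for at most $(I-1)^2+1$ wanted solutions. Linear algebra replaces the homotopy at smaller ranks \cite{JLV,DWW}, but these methods rely on the system being strongly overdetermined. At $R=R^*$ the system is square. Following only a few paths does not help, because on average an exponentially small fraction of the solutions of a Gaussian system are real \cite{SS,McL}.

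The underlying question is the real version of Smale's 17th problem \cite{Sm}: can a real zero of a random square polynomial system be found efficiently? The complex version was solved by Beltr\'an and Pardo \cite{BP} and Lairez \cite{La}. Over the reals, the closest earlier work is that of Montanari and Subag \cite{MS}. For Gaussian homogeneous equations of bounded degree on an $n$-dimensional sphere, their Hessian descent runs in polynomial time when there are at most $n-C\sqrt{n\log n}$ equations. They treat square systems only when the largest degree is very large compared with $n$. We know of no earlier subexponential algorithm for square systems of fixed degree, multilinear or not.

In this paper we consider $c\leq n$ Gaussian equations of a fixed common multidegree on a product of spheres of comparable dimensions. With probability tending to one, our algorithm finds real zeros
\begin{itemize}
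\item[(i)] in polynomial time, if $c\leq n-\log^{75}n$;
\item[(ii)] in time $\exp(O(\log^{76}n))$, for every $c\leq n$.
\end{itemize}
This is Theorem \ref{solve}. For tensors with Gaussian entries, it gives a real CP decomposition in quasi-polynomial time at $K=R^*$, and in polynomial time for $K\geq R^*+\log^{75}n$ (Theorem \ref{tensor}). We do not obtain polynomial time at $K=R^*$ itself.

The algorithm adds the equations one at a time. It runs a random walk near the current real solution set until the next equation almost vanishes. The difficulty is to show that the walk is not trapped. A solution set of dimension $m$ has mean curvature of size about $\sqrt n$, which dominates the obvious estimates when $m<\sqrt n$. However, the curvature vector lies mostly along the small singular directions of the Jacobian, and these directions rotate rapidly as the point moves. We prove a Hardy type inequality (Theorem \ref{hardy}) which says that a slowly varying vector field cannot stay aligned with them. The proof is an induction on the spectral scale, and the inequality itself controls the curvature error at each step.

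Several ideas are borrowed. Transport of a resolvent in its spectral parameter is familiar from Dyson Brownian motion; see \cite{BY}. Using entropy dissipation in place of a mixing time is the method of locally stationary distributions \cite{LMRRW}. The change of measure in Theorem \ref{sample} is a form of annealed importance sampling \cite{Neal}. Lemma \ref{second} is an elementary analogue of Subag's concentration theorem \cite{Su}.

Section 2 fixes the model. Section 3 studies the geometry of the real solution set. Section 4 gives the algorithm for polynomial systems, and Section 5 applies it to tensors.

\section{Notations and preliminaries}

Fix integers $d\geq1$ and $r_1,\ldots,r_d\geq1$ with $\sum_kr_k\geq2$, and fix $\theta_0>0$. We assume throughout that
\[
\theta_k=(I_k-1)/n\geq\theta_0\qquad(1\leq k\leq d).
\]
Constants $C$ depend only on these fixed data, and $n$ is large. Set
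\[
\ell=\log n,\qquad L=\ell^3,\qquad m_0=\lceil L^{25}\rceil,\qquad \tau=n^{-10}.
\]
An event holds \emph{w.o.p.} if its probability is $1-O(n^{-a})$ for every fixed $a$. We write $|\cdot|$ for the length of a vector, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

Let $\M=S^{I_1-1}\times\cdots\times S^{I_d-1}$, with uniform probability measure $dp$. For $p=(p^1,\ldots,p^d)\in\M$, put $t(p)=(p^1)^{\otimes r_1}\otimes\cdots\otimes(p^d)^{\otimes r_d}\in\R^D$. A \emph{Gaussian system} of $c\leq n$ equations is
\[
f(p)=(f_1(p),\ldots,f_c(p))=Ut(p),
\]
where $U\in\R^{c\times D}$ has independent $N(0,1)$ entries. The case $d=1$ is the Kostlan model, and $r_1=\cdots=r_d=1$ is the multilinear case.

We give $\M$ the metric induced by $t$, which is $r_k$ times the round metric on the $k$th sphere. Let $\nabla$ be its Levi-Civita connection, and let $\Pi_k$ project $T_p\M$ onto the $k$th factor. The covariant derivatives of $t$ of any fixed order have operator norm at most $C$. Differentiation gives $\nabla^2t(v,v')=-\langle v,v'\rangle t+\Xi(v,v')$, where $\Xi(v,v')$ is orthogonal to $t$ and to the image of $\nabla t$. The map $\Xi$ has norm at most $\sqrt2$ on $T_p\M\otimes T_p\M$, and
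\begin{equation}\label{xi}
|\Xi(v,v')|^2=|v|^2|v'|^2+\langle v,v'\rangle^2-\sum_k\frac{|\Pi_kv|^2|\Pi_kv'|^2+\langle\Pi_kv,v'\rangle^2}{r_k}.
\end{equation}

Define
\[
\rho(x)=\tau^{-1/2}\exp\Big(-\frac{(1-\tau)x^2}{2\tau}\Big),\qquad
\mu_c(dp)=\prod_{j\leq c}\rho(f_j(p))\,dp,\qquad \pi_c=\frac{\mu_c}{\mu_c(\M)}.
\]
For standard Gaussians $g,g'$ with correlation $q$,
\begin{equation}\label{pair}
\E\rho(g)=1,\qquad \E\rho(g)\rho(g')=\big(1-(1-\tau)^2q^2\big)^{-1/2}.
\end{equation}
The \emph{planted law} of $(U,p)$ is $\mathbb{P}(dU)\mu_c(dp)$. Under it, $p$ has law $\pi_c$ given $U$. Given $p$, the vector $f(p)$ has independent $N(0,\tau)$ entries, and the restriction of $U$ to $t(p)^\perp$ is an independent standard Gaussian matrix.

The following facts are standard. Part (i) follows from the Sudakov--Fernique inequality and Gaussian concentration \cite{V}. Part (ii) is in \cite{Pis}.

\begin{Lemma}\label{gauss}
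Let $\Gamma$ be a centered Gaussian tensor of fixed order $j$, and let $u\geq1$.
\begin{itemize}
\item[(i)] If the covariance of $\Gamma$ is at most the identity, then for all matrices $Y_i$,
\[
\Big\|\sup_{|x_i|\leq1}|\Gamma(Y_1x_1,\ldots,Y_jx_j)|\Big\|_{L^u}\leq C\sqrt u\sum_i\|Y_i\|_F\prod_{i'\neq i}\|Y_{i'}\|.
\]
\item[(ii)] If $F$ is a polynomial map into a normed space and $\Gamma'$ is an independent copy of $\Gamma$, then $\|F(\Gamma)-\E F\|_{L^u}\leq\frac\pi2\|DF(\Gamma)\Gamma'\|_{L^u}$.
\end{itemize}
\end{Lemma}

Taking $u=\ell^2$ turns these into bounds that hold w.o.p. In particular, under both the Gaussian and the planted law, w.o.p.
\begin{equation}\label{global}
\text{$U$ has norm at most $C\ell\sqrt n$ as a multilinear map.}
\end{equation}
The derivatives of $f$ of any fixed order then obey the same bound on all of $\M$.

\begin{Lemma}\label{second}
Uniformly in $c\leq n$, $\mu_c(\M)\to1$ in probability. Moreover,
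\[
\E\,(\mu_c\otimes\mu_c)\{(p,z):|\langle p^1,z^1\rangle|\geq1/2\}\leq\exp(-n/C).
\]
\end{Lemma}

\begin{proof}
Let $p,z$ be independent and uniform. Put $q_k=\langle p^k,z^k\rangle$, $q=\prod_kq_k^{r_k}$, $y=\max_kq_k^2$ and $\Delta=1-(1-\tau)^2q^2$. By \eqref{pair}, $\E\mu_c(\M)=1$ and $\E\mu_c(\M)^2=\E\Delta^{-c/2}\leq\E\Delta^{-n/2}$.

The density of $q_k$ is at most $C\sqrt n\,(1-q_k^2)^{(I_k-3)/2}$. We have $\Delta\geq\tau$, $\Delta\geq1-q_k^2$ for every $k$, and $\Delta\geq(1-y)(1+y)$. Since $n/2=d+\sum_k(I_k-3)/2$, the product of $\Delta^{-n/2}$ and the joint density is at most $n^C(1+y)^{-(\theta_0n-2)/2}$. This proves the second claim. It also shows that the region $y\geq n^{-2/3}$ contributes $o(1)$ to $\E\Delta^{-n/2}$. Elsewhere $nq^2\leq n^{-1/3}$, so $\Delta^{-n/2}=1+o(1)$.
\end{proof}

Time is counted in the real number model. Arithmetic, comparisons, square roots, exponentials, and uniform or Gaussian samples have unit cost. An \emph{approximate zero} of a square polynomial system $F$ is a point from which Newton's method converges quadratically from the first step. We use Smale's $\alpha$-theorem \cite[Chapter 8]{BCSS}. It states that $x$ is an approximate zero, and its limit is within $2|DF(x)^{-1}F(x)|$ of $x$, provided that
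\begin{equation}\label{alpha}
|DF(x)^{-1}F(x)|\cdot\max_{j\geq2}\|DF(x)^{-1}D^jF(x)/j!\|^{1/(j-1)}
\end{equation}
is smaller than a universal constant.

\section{The real solution set}

In this section $m=n-c\geq m_0$ and $\pi=\pi_c$ denotes the measure above. Integrals over $\M$ and the norm $\|\cdot\|_2$ refer to this measure.

\subsection{Good points}

Suppose that $J=\nabla f(p):T_p\M\to\R^c$ has rank $c$. Let $J^+$ be its pseudoinverse, $P$ the projector onto its kernel, and $e_1,\ldots,e_m$ an orthonormal basis of the kernel. Write $\nabla_b$ for $\nabla_{e_b}$. Since $\nabla_vP=-J^+(\nabla_vJ)P-P(\nabla_vJ)^\top(J^+)^\top$, the divergence of $P$ is
\begin{equation}\label{h}
h=-J^+\sum_b\nabla^2f(e_b,e_b)-\sum_b\tr(J^+\nabla_bJ)\,e_b.
\end{equation}
The density of $\pi$ is a function of $f$, and $JP=0$. Hence $\int\operatorname{div}(PV)=0$ for every Lipschitz vector field $V$ with compact support where $J$ has rank $c$. That is,
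\begin{equation}\label{ibp}
\int\Big(\sum_b\langle\nabla_bV,e_b\rangle+\langle V,h\rangle\Big)=0.
\end{equation}

For $s>0$, define operators on $\R^c\oplus T_p\M$ by
\[
A=\sqrt n\begin{bmatrix}0&J\\J^\top&0\end{bmatrix},\qquad G_s=(A-\ii s)^{-1},\qquad W_s=(A^2+s^2)^{-1/4}.
\]
Then $G_s=W_sO_sW_s$ with $O_s$ unitary. Also $W_s$ preserves both summands, and $\|W_s\|\leq s^{-1/2}$. We have
\begin{equation}\label{B}
\sum_b\nabla^2_{bb}G_s=G_sB_sG_s,\qquad B_s=\sum_b\big(2(\nabla_bA)G_s(\nabla_bA)-\nabla_{bb}^2A\big).
\end{equation}
Put $s_0=Lm$, $s_1=n/L^4$ and $\beta=2(1-\sum_k\theta_k^2/r_k)$. Our assumptions give $\beta\geq1/C$.

\begin{Definition}
A point $p$ is \emph{good} if $J$ has rank $c$ and the following hold for all $v,v'\in T_p\M$.
\begin{itemize}
\item[(G1)] $\|W_s(\nabla_vA)W_s\|\leq L\sqrt n\,s^{-1}|W_s^{-1}v|$ for all $s\geq s_0$.
\item[(G2)] $\|\nabla^2_{vv'}A\|\leq Ln|v||v'|$.
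\item[(G3)] $\|W_s(B_s-\ii\beta mn)W_s\|\leq\ell^{-5/2}mn/s$ for all $s\in[s_0,s_1]$.
\item[(G4)] $|W_{s_0}^{-1}h|\leq L\sqrt{mn}$.
\item[(G5)] $\tr(P\Pi_k)\geq\theta_km/2$ for every $k$.
\end{itemize}
\end{Definition}

\begin{Lemma}\label{good}
There is a constant $C_1$ such that, w.o.p. under the planted law, every point within distance $n^{-C_1}$ of $p$ is good.
\end{Lemma}

\begin{proof}
Condition on $p$. All estimates below hold w.o.p. The matrix $J$ is standard Gaussian, $|f(p)|\leq n^{-4}$, and
\[
\nabla^2f=\mathcal H-f(p)\langle\cdot,\cdot\rangle,\qquad\mathcal H=U\Xi.
\]
The Gaussian tensor $\mathcal H$ is independent of $J$, and its covariance is at most twice the identity.

\emph{Step 1: singular values.} Let $\kappa_1,\ldots,\kappa_c$ be the singular values of $\sqrt nJ$. Put $X(s)=\sum_js^2/(\kappa_j^2+s^2)$ and $\eta=s^2/n$. Let $J_j$ be the $j$th row of $J$, and let $J_{-j}$ consist of the other rows. The Schur complement formula gives
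\[
X(s)=\sum_{j=1}^c\frac{\eta}{\eta+J_jQ_jJ_j^\top},\qquad Q_j=\eta\,(J_{-j}^\top J_{-j}+\eta)^{-1}.
\]
Here $0\preceq Q_j\preceq 1$, and $\tr Q_j=X(s)+m+O(1)$ is at least $m$. By the Hanson--Wright inequality \cite{V}, $J_jQ_jJ_j^\top=(1+O(\ell/\sqrt m))\tr Q_j$. A union bound over $j$ and a fine grid of values of $s$ yields
\[
X(s)\big(s^2/n+X(s)+m\big)=\frac cn\,s^2\big(1+O(\ell/\sqrt m)\big),\qquad1\leq s\leq n.
\]
Thus $X(s)\leq2s$ for $s\geq1$, and $X(1)\leq2/m$. It follows that
\begin{equation}\label{sv}
\kappa_j\geq1,\qquad\#\{j:\kappa_j\leq s\}\leq4s,\qquad\sum_j\kappa_j^{-2}\leq\frac4m,\qquad\sum_j\kappa_j^{-1}\leq C\ell.
\end{equation}
In particular, $\|W_s\|_F^2\leq C\ell$ for $s\geq m$. For $s\in[s_0,s_1]$ the same equation gives $X(s)=s(1+O(1/L))$. So the diagonal blocks of $G_s$ satisfy
\begin{equation}\label{traces}
\tr G_{11}=\ii\frac{X(s)}s=\ii+O(1/L),\qquad\tr G_{22}=\ii\frac{X(s)+m}s=\ii+O(1/L).
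\end{equation}

\emph{Step 2: singular vectors.} A full basis of right singular vectors of $J$ may be chosen Haar distributed and independent of the singular values. Each basis vector $v$ satisfies $|\langle v,\Pi_kv\rangle-\theta_k|\leq\ell/\sqrt n$. Both $P$ and $-\ii G_{22}$ are positive semidefinite and diagonal in this basis. Hence
\begin{equation}\label{iso}
\tr(P\Pi_k)=\big(\theta_k+O(\ell/\sqrt n)\big)m,\qquad\tr(G_{22}\Pi_k)=\big(\theta_k+O(\ell/\sqrt n)\big)\tr G_{22}.
\end{equation}
This proves (G5).

For $\sigma\geq m$, the spectral subspace of $nJ^\top J$ for $[0,\sigma^2]$ has dimension at most $5\sigma$. By concentration on the sphere and a net argument, the compression of $\Pi_k-\theta_k$ to this subspace has norm at most $C\sqrt{\sigma/n}$. Cut the spectrum at $\sigma=s,2s,4s,\ldots$. The $(i,j)$ block of $W_s(\Pi_k-\theta_k)W_s$ then has norm at most $C2^{-\min(i,j)/2}(sn)^{-1/2}$. Summing over blocks gives, on $T_p\M$,
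\begin{equation}\label{eth}
\|W_s(\Pi_k-\theta_k)W_s\|\leq\frac{C\ell}{\sqrt{sn}}\leq\frac1{Ls},\qquad s\in[s_0,s_1].
\end{equation}

\emph{Step 3: (G1), (G2) and (G4).} From now on we also condition on $J$. The bound \eqref{global} gives (G2), and it gives (G1) for $s\geq n$. For $s_0\leq s\leq n$, Lemma \ref{gauss}(i) bounds the trilinear form $\mathcal H(W_s\cdot,W_s\cdot,W_s\cdot)$ by $C\ell^{3/2}/s$. The term $f(p)\langle\cdot,\cdot\rangle$ adds at most $n^{-4}/s$. A union bound over dyadic $s$ proves (G1).

By \eqref{sv}, $\|W_{s_0}^{-1}J^+\|_F^2\leq n\sum_j(\kappa_j+s_0)\kappa_j^{-2}\leq CnL$. The entries of $\sum_b\mathcal H(e_b,e_b)$ are independent with variance at most $2m$. Put $H_b=\mathcal H(e_b,\cdot)$. Each $\tr(J^+H_b)$ has variance at most $2\|J^+\|_F^2\leq8n/m$, and $W_{s_0}^{-1}e_b=\sqrt{s_0}\,e_b$. Since $m|f(p)|\leq1$ and $PJ^+=0$, formula \eqref{h} gives $|W_{s_0}^{-1}h|\leq C\ell\sqrt{Lmn}$. This proves (G4).

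\emph{Step 4: (G3).} Fix $s\in[s_0,s_1]$ and drop the subscript $s$. Call an operator $Y$ \emph{negligible} if $\|WYW\|\leq Cmn/(Ls)$. We show that $B-\ii\beta mn$ is negligible.

Split $\sum_b\nabla^3t(e_b,e_b,\cdot)$ into its parts tangent and normal to the image of $\nabla t$. This gives $\sum_b\nabla^2_{bb}J=JY+\Gamma$, where $\|Y\|\leq Cm$ and $\Gamma$ is Gaussian with covariance at most $Cm^2$. Since $\|WJ\|\leq C$, Lemma \ref{gauss}(i) gives
\[
\Big\|W\sum_b\nabla_{bb}^2A\,W\Big\|\leq C\ell^{3/2}m\sqrt{n/s}.
\]
This term is negligible because $s\leq n/L^4$. By (G1), the terms of $B$ containing $f(p)\langle\cdot,\cdot\rangle$ are negligible too. What remains is $2nF$, where
\[
F=\sum_b\widehat H_bG\widehat H_b,\qquad\widehat H_b=\begin{bmatrix}0&H_b\\H_b^\top&0\end{bmatrix}.
\]

To bound $W(F-\E F)W$, it suffices by Lemma \ref{gauss}(ii) to bound $\sum_bK_bOW\widehat H_b'W$. Here $K_b=W\widehat H_bW$, and the prime denotes an independent copy. The block row $Y=[K_1OW,\ldots,K_mOW]$ satisfies
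\[
\|Y\|\leq\Big(\sum_b\|K_b\|^2\Big)^{1/2}\|W\|,\qquad\|Y\|_F\leq\Big(\sum_b\|K_b\|^2\Big)^{1/2}\|W\|_F.
\]
The block column of the $\widehat H_b'$ is Gaussian with covariance at most $C$. Apply Lemma \ref{gauss}(i) first to this column and then to each $K_b$. The resulting $L^u$ bound is $Cu\sqrt m\,\|W\|^2\|W\|_F^2$. Taking $u=\ell^2$, we get $\|W(F-\E F)W\|\leq CL\sqrt m/s$. So $2n(F-\E F)$ is negligible.

Finally, the rows of $H_b$ are independent, and \eqref{xi} gives
\[
\E F=\begin{bmatrix}\tr(G_{22}\Sigma)&G_{12}\Sigma\\\Sigma G_{21}&(\tr G_{11})\Sigma\end{bmatrix},\qquad
\Sigma=m+P-\sum_k\frac{\tr(P\Pi_k)\Pi_k+\Pi_kP\Pi_k}{r_k}.
\]
The off-diagonal blocks have norm at most $Cm/s$. By \eqref{traces}, \eqref{iso} and \eqref{eth}, the operator $2n\,\E F-\ii\beta mn$ is negligible.

\emph{Step 5: a neighborhood.} We have proved each condition at $p$ with room to spare. By a union bound, (G3) holds on any grid of polynomially many $s$. By \eqref{global} and $\kappa_j\geq1$, all quantities involved are $n^C$-Lipschitz in the point near $p$ and in $s\in[1,n^2]$. For $s\geq n$, (G1) holds everywhere. This gives the lemma.
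\end{proof}

\subsection{A Hardy inequality}

The rest of this section is deterministic. A function or vector field is \emph{admissible} if it is Lipschitz and has compact support in the interior of the good set. For a vector field $a$, define
\[
|a|_s=|W_sa|,\qquad[a]_s^2=\frac s{mn}\sum_b|\nabla_ba|_s^2,\qquad\mathcal N_s(a)^2=\int\big(|a|_s^2+[a]_s^2\big).
\]
As $s$ increases, $|a|_s$ decreases, while $s|a|_s^2$ and $[a]_s$ increase. Hence, for $s\leq S$,
\begin{equation}\label{mono}
\mathcal N_s(a)^2\leq\frac Ss\,\mathcal N_S(a)^2,\qquad\mathcal N_s(a)^2\leq\int|a|_s^2+\mathcal N_S(a)^2.
\end{equation}

\begin{Theorem}\label{hardy}
For every $S\in[s_0,s_1]$ and every admissible vector field $a$,
\begin{equation}\label{H}
\int|a|_{s_0}^2\leq L^4\,\mathcal N_S(a)^2.
\end{equation}
\end{Theorem}

\begin{proof}
For $S\leq2s_0$ this follows from \eqref{mono}. Let $S>2s_0$, and suppose that \eqref{H} holds for all admissible fields at all scales in $[s_0,S/2]$. By \eqref{mono}, it then holds at all scales $s\in[s_0,S]$ with $2L^4$ in place of $L^4$. We use this weaker statement to prove \eqref{H} at scale $S$.

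Put $N=\int|a|_{s_0}^2$, $Y=\mathcal N_S(a)$ and
\[
\phi_s=\im\,(a^\top G_sa)=a^\top\frac s{A^2+s^2}\,a,\qquad\Phi(s)=\int\phi_s,\qquad\psi_s^2=\int_s^\infty\phi_\sigma\frac{d\sigma}\sigma.
\]
Evaluating the last integral on each eigenvector of $A$ gives
\begin{equation}\label{psi}
\phi_s\leq|a|_s^2\leq\psi_s^2\leq2|a|_s^2.
\end{equation}
We will show that $\Phi$ is almost constant on $[s_0,S]$.

Fix $s$ in this interval. Define a vector field $V$ by $\langle V,v\rangle=\im\,(a^\top(\nabla_vG_s)a)$. We have
\begin{align*}
\nabla_vG_s&=-G_s(\nabla_vA)G_s,\\
\nabla_{bv}^2G_s&=G_s\big((\nabla_bA)G_s(\nabla_vA)+(\nabla_vA)G_s(\nabla_bA)-\nabla_{bv}^2A\big)G_s.
\end{align*}
Since $|W_s^{-1}e_b|=\sqrt s$, condition (G1) gives $\|W_s(\nabla_bA)W_s\|\leq L\sqrt{n/s}$. Using $G_s=W_sO_sW_s$, (G1) and (G2), we obtain
\begin{equation}\label{V}
|V|_s\leq\frac{L\sqrt n}s|a|_s^2,\qquad[V]_s\leq\frac{CL^2\sqrt n}s\,|a|_s\big(|a|_s+[a]_s\big).
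\end{equation}
Next, differentiate the integral defining $\psi_s^2$ and use (G1) at the scales $\sigma\geq s$. This gives
\[
|\nabla_b\psi_s|\leq C\big(|\nabla_ba|_s+L\sqrt{n/s}\,|a|_s\big).
\]
The field $V/\psi_s$, extended by zero where $a=0$, is homogeneous of degree one in $a$. It is therefore admissible. By \eqref{psi}, \eqref{V} and the last estimate,
\[
\mathcal N_s(V/\psi_s)\leq CL^2\sqrt n\,s^{-1}\mathcal N_s(a).
\]
Now apply (G4), the Cauchy--Schwarz inequality, and the weaker form of \eqref{H} to $V/\psi_s$:
\begin{align}\label{drift}
\int|\langle V,h\rangle|&\leq L\sqrt{mn}\,\|\psi_s\|_2\Big(\int|V/\psi_s|_{s_0}^2\Big)^{1/2}\notag\\
&\leq\frac{CL^5}{\sqrt m}\,\frac{mn}s\,\mathcal N_s(a)^2\leq\frac1L\,\frac{mn}s\,(N+Y^2).
\end{align}

By \eqref{B},
\[
\sum_b\langle\nabla_bV,e_b\rangle=\im\,(a^\top G_sB_sG_sa)+2\sum_b\im\big((\nabla_ba)^\top(\nabla_bG_s)a\big).
\]
Since $\partial_sG_s=\ii G_s^2$, condition (G3) shows that the first term is $\beta mn\,\partial_s\phi_s$, up to an error of at most $\ell^{-5/2}(mn/s)|a|_s^2$. The second term is at most $2L(mn/s)|a|_s[a]_s$ in absolute value. Inserting these estimates and \eqref{drift} into \eqref{ibp}, we get
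\[
|s\Phi'(s)|\leq\Lambda,\qquad\text{where }\Lambda=C\big(\ell^{-5/2}(N+Y^2)+L\sqrt N\,Y\big).
\]
By \eqref{psi}, $\Phi(S)\leq Y^2$, so $\Phi\leq Y^2+\ell\Lambda$ on $[s_0,S]$. Using \eqref{psi} again,
\[
N\leq\int_{s_0}^\infty\Phi(s)\frac{ds}s\leq(\ell+2)Y^2+\ell^2\Lambda.
\]
The term $C\ell^{-1/2}N$ on the right can be absorbed on the left. Therefore $\sqrt N\leq CL\ell^2Y\leq L^2Y$, which is \eqref{H}.
\end{proof}

Since $|a|_s^2\leq|a|^2/s$, Theorem \ref{hardy} with $S=s_1$ and (G4) give
\begin{equation}\label{curv}
\int\langle a,h\rangle^2\leq L^{10}\int\Big(m|a|^2+\sum_b|\nabla_ba|^2\Big)
\end{equation}
for every admissible $a$. If $s_0>s_1$, then \eqref{curv} follows directly from (G4) and $|a|_{s_0}^2\leq|a|^2/s_1$. So, against slowly varying fields, $h$ behaves as if its length were $L^5\sqrt m$ rather than $\sqrt n$.

\begin{Corollary}\label{cap}
Let $q_0=L^6/\sqrt m$, and let $y(p)=\langle p^k,v\rangle$ for some $k$ and some unit vector $v\in\R^{I_k}$. Every admissible function $\omega$ satisfies
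\[
\|1_{\{y\geq2q_0\}}\,\omega\|_2\leq\|\nabla\omega\|_2+n^{-20}\|\omega\|_2.
\]
\end{Corollary}

\begin{proof}
We have $|\nabla y|\leq1$ and $\nabla^2y=-y\Pi_k/r_k$. Suppose first that $\omega$ vanishes where $y<q_0$. Apply \eqref{ibp} to $V=\omega^2\nabla y$, and \eqref{curv} to $a=\omega\nabla y$. Together with (G5), this gives
\[
\frac{\theta_k}{2r_k}\,mq_0\|\omega\|_2^2\leq CL^5\|\omega\|_2\big(\sqrt m\,\|\omega\|_2+\|\nabla\omega\|_2\big).
\]
Since $mq_0=L^6\sqrt m$, it follows that $\sqrt m\,\|\omega\|_2\leq\|\nabla\omega\|_2$.

For general $\omega$, put $\delta=n^{-20}$ and
\[
\zeta=\min\big\{1,\ \delta\big(\exp(\tfrac12\sqrt m\,(y-q_0)_+)-1\big)\big\}.
\]
Then $\zeta=0$ for $y\leq q_0$, $\zeta=1$ for $y\geq2q_0$, and $|\nabla\zeta|\leq\frac12\sqrt m(\zeta+\delta)$. The first case, applied to $\zeta\omega$, gives
\[
\sqrt m\,\|\zeta\omega\|_2\leq\|\nabla\omega\|_2+\tfrac12\sqrt m\big(\|\zeta\omega\|_2+\delta\|\omega\|_2\big).
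\]
Rearranging proves the claim.
\end{proof}

\section{Computing real solutions by random walks}

\subsection{The random walk}

Let $\mathcal K_c$ be the following Metropolis kernel. From $p$, add a uniform vector in the ball of radius $n^{-12}$ in $\R^{I_1+\cdots+I_d}$, and normalize each block to obtain $p'$. Move to $p'$ with probability
\[
\min\Big\{1,\ \prod_{j\leq c}\rho(f_j(p'))/\rho(f_j(p))\Big\}.
\]
The proposal is invariant under $\prod_kO(I_k)$, and some element of this group exchanges $p$ and $p'$. So the proposal is symmetric, and $\mathcal K_c$ is reversible for $\pi_c$. Put
\[
\mathcal R_c=\lambda\sum_{i\geq0}(1-\lambda)^i\mathcal K_c^i,\qquad\lambda=n^{-C_2},
\]
where $C_2$ is a sufficiently large constant. Sampling from $\mathcal R_c$ means making a geometrically distributed number of Metropolis steps.

\begin{Lemma}\label{escape}
Let $m=n-c\geq m_0$. Let $(U,p)$ have the planted law, and draw $z$ from $\mathcal R_c^2(p,\cdot)$. With probability at least $1-n^{-10}$,
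\[
|\langle p^k,z^k\rangle|\leq3L^6/\sqrt m\qquad\text{for all }k.
\]
\end{Lemma}

\begin{proof}
Fix $U$ satisfying \eqref{global}. Let $\mathcal E(g,g')=\int g\,(1-\mathcal K_c)g'\,d\pi_c$ and $\mathcal E(g)=\mathcal E(g,g)$.

We first transfer Corollary \ref{cap} to $\mathcal E$. By \eqref{global}, every proposal is accepted with probability at least $1/2$. For a bounded function $\omega$, let $\tilde\omega(p)$ be the mean of $\omega(p')$ when the uniform vector in the proposal is replaced by one with density proportional to $(1-n^{24}|x|^2)_+$. This density and its gradient are at most $n^C$ times the uniform density, and the gradient has integral zero. By the Cauchy--Schwarz inequality,
\[
\|\tilde\omega-\omega\|_2^2+\|\nabla\tilde\omega\|_2^2\leq n^C\mathcal E(\omega).
\]
Let $\mathcal B$ be the set of points at distance less than $n^{-C_1}$ from a point that is not good. Choose an admissible $\chi:\M\to[0,1]$ with $\chi=1$ outside $\mathcal B$ and $|\nabla\chi|\leq2n^{C_1}$. Applying Corollary \ref{cap} to $\chi\tilde\omega$ gives
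\begin{equation}\label{capK}
\int_{\{y\geq2q_0\}}\omega^2\leq n^C\Big(\mathcal E(\omega)+\int_{\mathcal B}\omega^2\Big)+Cn^{-40}\int\omega^2.
\end{equation}
The constant $C$ does not depend on $C_2$.

Partition $\M$ into at most $\exp(Cn\ell)$ cells of positive measure and diameter at most $1/n$. For a cell $\mathcal C$ of mass $w=\pi_c(\mathcal C)$, put $g_1=\mathcal R_c1_{\mathcal C}/w$, $g=\mathcal R_cg_1$ and $\omega=\sqrt{1+g}$. Both $g$ and $g_1$ are probability densities bounded by $1/w$, and
\[
(1-\lambda)(1-\mathcal K_c)g=\lambda(g_1-g).
\]
From $(x-x')(\log x-\log x')\geq4(\sqrt x-\sqrt{x'})^2$ we get
\[
4\mathcal E(\omega)\leq\mathcal E\big(g,\log(1+g)\big)\leq2\lambda\log(1+1/w).
\]
By Jensen's inequality, $\sum_{\mathcal C}w\,\mathcal E(\omega)\leq C\lambda n\ell$. Also $\sum_{\mathcal C}w\,\omega^2=2$ pointwise.

Given $p\in\mathcal C$, the point $z$ has density $g$. Fix $v\in\mathcal C$. If $|\langle p^k,z^k\rangle|>3q_0$, then $|\langle v^k,z^k\rangle|\geq2q_0$. Apply \eqref{capK} to the $2d$ functions $y(z)=\pm\langle v^k,z^k\rangle$, and sum over the cells with weights $w$. Given $U$, the failure probability is thus at most
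\[
n^C\big(\lambda+\pi_c(\mathcal B)\big)+Cn^{-40}.
\]
By Lemma \ref{good}, the planted expectation of $\pi_c(\mathcal B)$ is smaller than every power of $1/n$. Choosing $C_2$ large completes the proof.
\end{proof}

\subsection{Adding the equations one at a time}

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Algorithm 1}\\[1mm]
\textsf{Input:} A Gaussian system $f_1,\ldots,f_c$ with $c\leq n-m_0$.\\
\textsf{Output:} A point $p_c\in\M$.
\begin{enumerate}
\item \textsf{Draw} $p_0$ uniformly from $\M$.
\item \textsf{For} $j=1,\ldots,c$, draw independent points $z$ from $\mathcal R_{j-1}(p_{j-1},\cdot)$, and accept each with probability $\sqrt\tau\rho(f_j(z))$. Let $p_j$ be the first accepted point.
\item \textsf{Abort} if the number of operations ever exceeds $n^{C_3}$.
\end{enumerate}}}
\end{center}

\begin{Theorem}\label{sample}
Let $c\leq n-m_0$, and let $C_3$ be a sufficiently large constant. Let $\nu$ be the sub-probability law of the output of Algorithm 1 given $U$. Then $\E\|\nu-\mu_c\|_{TV}\to0$ and $\E\|\nu-\pi_c\|_{TV}\to0$, uniformly in $c$.
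\end{Theorem}

\begin{proof}
Ignore step 3 at first. Let $\mathbb P$ be the joint law of $U,p_0,\ldots,p_c$, and put
\[
Z_j=\int\rho(f_j(z))\,\mathcal R_{j-1}(p_{j-1},dz).
\]
The conditional law of $p_j$ is $\rho(f_j(z))\mathcal R_{j-1}(p_{j-1},dz)/Z_j$. The equation $f_j$ is independent of everything used before step $j$. So $Z_1\cdots Z_j$ is a martingale of mean one, and $\mathbb Q=Z_1\cdots Z_c\,\mathbb P$ is a probability measure. Since $\mathcal R_{j-1}$ preserves $\mu_{j-1}$, induction on $j$ shows that $(f_1,\ldots,f_j,p_j)$ has exactly the planted law under $\mathbb Q$.

By \eqref{pair},
\[
\E_{\mathbb Q}Z_j=\E\big(1-(1-\tau)^2\langle t(z),t(z')\rangle^2\big)^{-1/2}.
\]
Here $z,z'$ are independent draws from $\mathcal R_{j-1}(p,\cdot)$, and $p$ is planted for $j-1$ equations. By reversibility, $(z,z')$ has the law of the pair in Lemma \ref{escape}, with $m=n-j+1$. As $\sum_kr_k\geq2$, we have $|\langle t(z),t(z')\rangle|\leq9L^{12}/m$ outside an event of probability $n^{-10}$. The integrand never exceeds $\tau^{-1/2}=n^5$. Hence $\E_{\mathbb Q}Z_j\leq1+CL^{24}/m^2$, and
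\[
\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=\sum_j\E_{\mathbb Q}\log Z_j\leq\sum_{m>m_0}\frac{CL^{24}}{m^2}\leq\frac CL.
\]
By Pinsker's inequality, $\|\mathbb P-\mathbb Q\|_{TV}\to0$. The marginals of $(U,p_c)$ give the first claim for the algorithm without step 3.

We have $\mathbb Q(Z_j<n^{-2})\leq n^{-2}$. So, with $\mathbb P$-probability $1-o(1)$, every acceptance probability $\sqrt\tau Z_j$ is at least $n^{-7}$. Each draw has polynomial expected cost. Therefore step 3 is invoked with probability $o(1)$ when $C_3$ is large. The second claim follows from the first and Lemma \ref{second}.
\end{proof}

For a subspace $E\subseteq T_p\M$ of dimension $c$, the restriction of $f$ to the affine space $p+E$ is a square polynomial system. Normalizing the blocks of any of its real zeros gives a zero of $f$ on $\M$. Approximate zeros below refer to this square system.

\begin{Theorem}\label{solve}
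Fix $d\geq1$, a multidegree $(r_1,\ldots,r_d)$ of total degree at least two, $\theta_0>0$ and an integer $a\geq1$. Suppose that $I_k-1\geq\theta_0n$ for all $k$. There is a randomized algorithm which, given a Gaussian system of $1\leq c\leq n$ equations, returns with probability $1-o(1)$ a list of $n^a$ real approximate zeros whose limits are distinct in $\prod_k\mathbb{RP}^{I_k-1}$. Its running time is
\begin{itemize}
\item[(i)] $n^{O(1)}$, if $c\leq n-\log^{75}n$;
\item[(ii)] $\exp(O(\log^{76}n))$, for every $c\leq n$, including the square case $c=n$.
\end{itemize}
The probability is over the system and the choices of the algorithm.
\end{Theorem}

\begin{proof}
Let $c_0=\min\{c,n-m_0\}$. A \emph{trial} runs Algorithm 1 on the first $c_0$ equations to obtain $p$. It then draws a uniformly random $c$-dimensional subspace $E\subseteq T_p\M$. The trial \emph{passes} if $|f(p)|\leq n^{-4}$ and the least singular value of $\nabla f(p)|_E$ is at least $1/n$, where $f$ includes all $c$ equations. In that case, by \eqref{global}, the quantity \eqref{alpha} is at most $Cn^{-3}\ell n^{3/2}=o(1)$. So $p$ is an approximate zero, and its limit is within $Cn^{-3}$ of $p$.

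Let $\sigma(p)$ be the probability over $E$ of passing, and let $\nu$ be the output law of Algorithm 1 for $c_0$ equations. Define
\[
\vartheta=\sigma\cdot\prod_{c_0<j\leq c}\rho(f_j)\cdot\min\{\nu,\mu_{c_0}\}\leq\mu_c.
\]
Under the planted law for $c$ equations, $\nabla f(p)|_E$ is a square standard Gaussian matrix. Its least singular value is below $1/n$ with probability $O(n^{-1/2})$. Thus $\E\int(1-\sigma)\,d\mu_c=o(1)$. The equations with $j>c_0$ are independent of $\nu$ and $\mu_{c_0}$, so Theorem \ref{sample} gives $\E(\mu_c-\vartheta)(\M)=o(1)$.

By Lemma \ref{second}, with probability $1-o(1)$ the system therefore satisfies
\begin{equation}\label{mass}
\vartheta(\M)\geq\tfrac12,\qquad\sup_{|v|=1}\vartheta\{p:|\langle p^1,v\rangle|\geq0.9\}\leq\exp(-n/C).
\end{equation}
For the second bound, note that any two points $p,z$ of such a set have $|\langle p^1,z^1\rangle|\geq1/2$.

Fix a system satisfying \eqref{global} and \eqref{mass}, and put $\varepsilon=\tau^{(c-c_0)/2}$. Since $\sqrt\tau\rho\leq1$, the law $\sigma\nu$ of the passing outputs dominates $\varepsilon\vartheta$. Run independent trials. Keep a passing point $p$ if $|\langle p^1,z^1\rangle|<0.9$ for all points $z$ kept earlier. While fewer than $n^a$ points have been kept, \eqref{mass} shows that each trial adds one with probability at least $\varepsilon/4$. So $\lceil n^{a+1}/\varepsilon\rceil$ trials suffice with probability $1-o(1)$, and the limits are distinct. Finally, $\varepsilon=1$ in case (i), and $1/\varepsilon\leq n^{5m_0}$ in case (ii).
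\end{proof}

\section{The CP decomposition of unbalanced tensors}

Now let $d\geq2$ and $r_1=\cdots=r_d=1$, so that $D=I_1\cdots I_d$. Let $T\in\R^{D\times K}$ be the matricization of $\mathcal A$, and suppose that it has rank $K$. We use the reduction of \cite{KL}. If $t(\mathbf x_1),\ldots,t(\mathbf x_K)$ form a basis of the column space of $T$, then the linear system
\begin{equation}\label{last}
T=[t(\mathbf x_1),\ldots,t(\mathbf x_K)]\,Z^\top
\end{equation}
determines a factor matrix $Z=[\mathbf z_1,\ldots,\mathbf z_K]$ for which \eqref{cp} holds with $R=K$. No shorter decomposition exists, since $T$ has rank $K$. The case $K=D$ is trivial.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Algorithm 2}\\[1mm]
\textsf{Input:} $\mathcal A\in\R^{I_1\times\cdots\times I_d\times K}$ with $R^*\leq K<D$.\\
\textsf{Output:} Approximate zeros for the factor vectors $\mathbf x_1,\ldots,\mathbf x_K$ in \eqref{last}.
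\begin{enumerate}
\item \textsf{Set} $c=D-K$. Compute $Q\in\R^{c\times D}$ whose rows are a uniformly random orthonormal basis of the null space of $T^\top$.
\item \textsf{Draw} a standard Gaussian $\Gamma\in\R^{c\times D}$. Set $U=YQ$, where $Y$ is the lower triangular Cholesky factor of $\Gamma\Gamma^\top$.
\item \textsf{Run} the algorithm of Theorem \ref{solve} on $Ut(p)=0$, with $a=d$, until $K$ points have been kept.
\end{enumerate}}}
\end{center}

\begin{Theorem}\label{tensor}
Fix $d\geq2$ and $\theta_0>0$. Let $\mathcal A\in\R^{I_1\times\cdots\times I_d\times K}$ have independent $N(0,1)$ entries, where $I_k-1\geq\theta_0n$ for all $k$ and $R^*\leq K<I_1\cdots I_d$. With probability $1-o(1)$, Algorithm 2 returns $K$ real approximate zeros whose limits, together with \eqref{last}, give an exact real CP decomposition of $\mathcal A$ of length $K$. The running time is $\exp(O(\log^{76}n))$, and it is $n^{O(1)}$ if $K\geq R^*+\log^{75}n$.
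\end{Theorem}

\begin{proof}
The column space $\mathcal L$ of $T$ is a uniformly random $K$-dimensional subspace. Hence $Q$ is a uniformly random orthonormal frame, independent of $Y$, and $U$ is standard Gaussian. The zeros of $Ut(p)$ are the rank-1 tensors in $\mathcal L$, and $n-c=K-R^*$. Theorem \ref{solve} gives $K$ distinct real zeros in the stated time. It remains to show that they are linearly independent.

Let $\mathcal Y$ be the intersection of the complex Segre variety with $\mathbb P(\mathcal L\otimes\mathbb C)$. Almost surely, this is a general linear section. If $K=R^*$, the general position theorem \cite[Chapter III, \S1]{ACGH} says that any $K$ points of $\mathcal Y$ are linearly independent.

If $K>R^*$, then $\mathcal Y$ is irreducible of dimension $n-c$ and spans $\mathbb P(\mathcal L\otimes\mathbb C)$ \cite[Proposition 18.10]{Ha}. So the span of fewer than $K$ earlier limits meets $\mathcal Y$ in dimension less than $n-c$. The point $p$ of a trial has a density on $\M$, so almost surely it is not on $\mathcal Y$. The uniformly random $c$-plane $p+E$ in the $n$-dimensional chart $p+T_p\M$ then misses that intersection almost surely. Hence each new limit is independent of the earlier ones.
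\end{proof}

\begin{Remark}
The proof uses only that the span of the slices is uniformly distributed. It does not cover tensors generated from independent random factor matrices, or ranks below $R^*$. The exponents have not been optimized, and the result is an asymptotic complexity bound rather than a practical replacement for the homotopy method. Whether polynomial time is possible at $K=R^*$ is left open.
\end{Remark}

\end{document}
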